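# The Critical Resolution of Independent Component Analysis by Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the wavelet ICA contrast, computed with a Daubechies wavelet D2N at a single finite resolution, vanishes only at separating matrices. For $N\ge3$ this holds from some level on, for whitened mixtures of finite-variance sources of which at most one is normal. For Haar and for D4, there is a pair of bounded sources with a false zero at every level. For $N\ge3$ and whitened mixtures whose coordinates range over intervals of length $L$, the level needed in the worst case is $\log_2L+O(1)$, uniformly in the dimension and with no smoothness assumption. Above a threshold of the same order, a pairwise form of the contrast bounds the squared distance to the separating matrices, with a dimension-free constant. In fixed dimension, for standardized sources bounded by $M$, its minimizer has risk $e^{O(M^2)}/\sqrt n$ at a level that does not depend on $n$. For large $M$, the order of this exponent is minimax.

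## 1. Introduction

Many recordings, from microphone arrays to electroencephalograms, are well described as linear mixtures of unrelated signals. Independent component analysis (ICA) undoes the mixture by means of independence alone. One observes $X=AS$ in $\mathbb R^d$, $d\ge2$, where $A$ is invertible and the coordinates of $S$ are independent. When at most one source is normal, the Darmois–Skitovich theorem determines $A$ up to the order and scale of its columns (Comon, 1994). Most methods minimize a contrast, which we call *exact* when it vanishes only at separating matrices.

The usual exact contrasts rest on an infinite-dimensional family of test functions. Bach and Jordan (2002) use a reproducing kernel space, and Eriksson and Koivunen (2003) use characteristic functions. Root-$n$ consistency at a given model was obtained by Chen and Bickel (2005), and under smoothness assumptions by Samarov and Tsybakov (2004). Pham (2000) exploits the range of bounded sources. The Wasserstein contrast of Jha, Besserve and Buchholz (2026) has an explicit separation margin under a condition such as strong log-concavity. Contrasts built on finitely many cumulants need one of them to be nonzero. Auddy and Yuan (2023) find the minimax rate when the kurtoses are bounded away from zero.

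The wavelet contrast $C_j$ of Barbedor (2005) compares a density with the product of its marginals after projection at level $j$. On a bounded signal it involves finitely many coefficients, so $C_j=0$ does not imply independence. Barbedor (2005, 2006) treats this loss as a bias, bounds it under a Besov assumption, and lets $j$ grow with the sample size.

But ICA only needs to recognize independence among the linear mixtures of one source vector. This suggests a question that seems not to have been asked: *is the wavelet contrast already exact at a finite level, and if so at which one?*

The answer depends first on the wavelet. With D6 and above, every identifiable whitened model is separated exactly from some level on (Proposition 3.2). With Haar or D4, a single pair of bounded sources has a false zero at every level (Proposition 5.2). D4 is the wavelet used in the minimization runs of Barbedor (2005).

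For D6 and above and bounded sources, the level is set by the range of the signal. If the whitened coordinates lie in intervals of length $L$, then $2^j\ge CL$ is sufficient in every dimension, for all source laws (Proposition 3.1). For $2^j\le cL$ there are false zeros, even with $C^\infty$ densities (Proposition 5.1). Section 4 makes the positive result quantitative and derives a root-$n$ risk bound, uniform over all sources with a given bound.

The positive results use functions of $V_j$ that imitate exponentials. Exponential reweighting was used in ICA by Yeredor (2000). The reduction to a conditional mean and a conditional variance comes from the regression characterizations of the normal law (Kagan, Linnik and Rao, 1973). The negative results start from compactly supported densities that satisfy the identity of Stein (1972) on a wavelet space. These make the contrast very flat, and a high-frequency perturbation then produces an exact zero.

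We work with the contrast as originally defined, without periodization. The false zeros we construct are rotations by small angles. The risk bound concerns a global minimizer, and we do not claim that its dependence on $d$ is optimal.

## 2. Notations

Constants $c,C$ depend only on $N$, except in Section 5 and the Appendix, where $O(\cdot)$ and $C$ may also depend on the objects held fixed.

- *Wavelets*

Let $\varphi$ be the D2N scaling function. For $j\ge0$ put $h=2^{-j}$ and $\varphi_{jk}=h^{-1/2}\varphi(\cdot/h-k)$. We use the following facts (Daubechies, 1992, chapters 6 and 7).

The function $\varphi$ is supported in $[0,2N-1]$. It is continuous if $N\ge2$ and of class $C^1$ if $N\ge3$. For $q<N$ the sum $\sum_k(x-k)^q\varphi(x-k)$ is constant, and it equals $1$ for $q=0$. Moreover
$$\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx=\prod_{r\ge1}m_0(2^{-r}\xi),$$
where $m_0$ is a trigonometric polynomial with $|m_0|\le m_0(0)=1$. Its only real zero modulo $2\pi$ is $\pi$, of order exactly $N$.

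Here $V_j$ is the space of all sums $\sum_kc_k\varphi_{jk}$, with no growth condition on $(c_k)$. These spaces increase with $j$ and contain the space $\mathcal P$ of polynomials of degree less than $N$. At most $L/h+2N$ of the $\varphi_{jk}$ meet an interval of length $L$.

- *Contrasts*

The wavelet contrast of a random vector $X$ and its pairwise form are
$$C_j(X)=\sum_{k\in\mathbb Z^d}\Big(E\prod_a\varphi_{jk_a}(X_a)-\prod_aE\varphi_{jk_a}(X_a)\Big)^2,\qquad D_j(X)=\sum_{a\ne b}C_j(X_a,X_b).$$
Since $\sum_k\varphi_{jk}=h^{-1/2}$, summing out indices shows that $C_j=0$ implies $D_j=0$. For bounded $X$, $D_j=0$ means that $g(X_a)$ and $\tilde g(X_b)$ are uncorrelated for all $g,\tilde g\in V_j$ and $a\neq b$.

The *width* of a random variable is the length of the smallest interval containing it almost surely. If all coordinates have width at most $L$, the Cauchy–Schwarz inequality gives
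$$D_j\le d^2(L+2Nh)^{d-2}C_j.\tag{1}$$

- *Sources*

The sources $S_1,\dots,S_d$ are always independent, centered and of unit variance. Let $\Pi$ be the group of signed permutation matrices. Distances between matrices are in Frobenius norm.

A matrix $R\in O(d)\setminus\Pi$ is a *false zero at level $j$* if $C_j(RS)=0$. It is then a false zero at every coarser level. We write $R_\theta$ for the plane rotation of angle $\theta$, and $\Omega=x\partial_y-y\partial_x$.

## 3. Exact separation at a finite resolution

In Sections 3 and 4 we assume $N\ge3$. The space $V_j$ then contains $x$ and $x^2$. It also contains good substitutes for the exponentials.

**Lemma 3.1 (exponentials in $V_j$)**

*There is $\kappa\in(0,1]$, depending only on $N$, such that for $|t|\le\kappa2^j$ the function $g_t(x)=\sum_ke^{thk}\varphi(x/h-k)$ satisfies*
$$\tfrac34\le e^{-tx}g_t(x)\le\tfrac54,\qquad g_t'(x)/g_t(x)\ \text{ lies between }t/2\text{ and }2t.$$

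**Proof.** With $z=th$ we have $e^{-tx}g_t(x)=p_z(x/h)$, where $p_z(u)=\sum_ke^{-z(u-k)}\varphi(u-k)$ is periodic. The terms of order $0$ and $1$ in $z$ do not depend on $u$. Hence $p_z=1+O(z)$ and $p_z'=O(z^2)$, uniformly in $u$. It follows that $g_t'/g_t=t+p_z'/(hp_z)=t(1+O(z))$. ∎

For a bounded source put $K_i(u)=\log Ee^{uS_i}$. Given a variable $Y$, let $E_t$ and $\mathrm{Var}_t$ refer to the probability reweighted by $g_t(Y)/Eg_t(Y)$.

**Lemma 3.2 (reweighted means and variances)**

*Let the sources be bounded, let $Y=\mu+\sum_ir_iS_i$, and let $0<s\le\kappa2^j$.*

*(a) If $r_i\ne0$, then $\displaystyle\int_{-s/2}^{s/2}K_i''(tr_i)\,dt\le\frac{E_sS_i-E_{-s}S_i}{r_i}$.*

*(b) For $|t|\le s$ and real $u_i$, $\ \mathrm{Var}_t\big(\sum_iu_iS_i\big)\le2\sum_iu_i^2K_i''(tr_i)$.*

**Proof.** For (a), changing the sign of $S_i$ if necessary, assume $r_i>0$. Put $\rho(x)=E[g_s(Y)\mid S_i=x]$. By Lemma 3.1, $\rho(x)e^{-sr_ix/2}$ is nondecreasing. It is therefore nonnegatively correlated with $x$ under the law of $S_i$ reweighted by $e^{sr_ix/2}$. This says that $E_sS_i\ge K_i'(sr_i/2)$. In the same way $E_{-s}S_i\le K_i'(-sr_i/2)$. Subtract and divide by $r_i$.

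For (b), under the weight $e^{tY}$ the sources remain independent, with variances $K_i''(tr_i)$. The probability reweighted by $g_t(Y)$ has density at most $5/3$ with respect to that one. The claim follows because a variance is the smallest mean square deviation from a constant. ∎

**Proposition 3.1 (exactness for bounded sources)**

*Let $X=\mu+AS$, with bounded sources and $A$ invertible. Suppose that*
$$\kappa\,2^j\,\mathrm{Var}X_a>2\,\mathrm{width}(X_a),\qquad a=1,\dots,d.\tag{2}$$
*Then the following are equivalent: $C_j(X)=0$; $D_j(X)=0$; each row of $A$ has exactly one nonzero entry.*

**Proof.** The third property gives independent coordinates, hence the first, which gives the second. So assume $D_j(X)=0$. Since $x\in V_j$, the rows of $A$ are orthogonal.

Fix $a$. Let $r$ be row $a$ of $A$, let $Y=X_a$ have width $L$, and take $s=\kappa2^j$. As $g_t$, $x$ and $x^2$ belong to $V_j$, for $b\ne a$ and $|t|\le s$ we have
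$$E_tX_b=EX_b,\qquad \mathrm{Var}_tX_b=\mathrm{Var}X_b.$$
By the first identity, the vector $E_sS-E_{-s}S$ is orthogonal to all the other rows, so it equals $\lambda r$ for some $\lambda$. Also $\lambda|r|^2=E_sY-E_{-s}Y\le L$. With $J=\{i:r_i\ne0\}$, Lemma 3.2(a) gives
$$\int_{-s/2}^{s/2}K_i''(tr_i)\,dt\le L/|r|^2,\qquad i\in J.$$

For $b\ne a$ put $U=\sum_{i\in J}A_{bi}S_i$. The variable $X_b-U$ is independent of $(U,Y)$, so the second identity yields $\mathrm{Var}_tU=\mathrm{Var}U$. Integrating Lemma 3.2(b) over $|t|\le s/2$, we get
$$s\,\mathrm{Var}U\le\frac{2L}{|r|^2}\,\mathrm{Var}U.$$
Since $|r|^2=\mathrm{Var}X_a$, condition (2) forces $U=0$. The columns indexed by $J$ thus vanish outside row $a$. As $A$ is invertible, $J$ has one element. ∎

*Remark.* Condition (2) involves only the observed signal. If the signal is rescaled to the unit cube and its coordinates have variance $\sigma^2$, it is enough that $2^j>2/(\kappa\sigma^2)$.

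For unbounded sources a finite level still exists, although we have no explicit value for it.

**Proposition 3.2 (eventual exactness)**

*If at most one source is normal, there is $j_0$ such that, for $j\ge j_0$ and $R\in O(d)$, $D_j(RS)=0$ implies $R\in\Pi$.*

**Proof.** Let $V^0$ be the set of finite linear combinations of the $\varphi_{jk}$, all levels included. For $g\in C_c^\infty$, the functions $\sum_kg(hk)\varphi(x/h-k)\in V^0$ tend to $g$ uniformly, together with their first derivatives. This follows from Taylor's formula and the reproduction of affine functions.

Suppose that $D_{j_m}(R_mS)=0$ with $R_m\notin\Pi$, $j_m\to\infty$ and $R_m\to R$. For $g,\tilde g\in V^0$ and $a\ne b$, the variables $g((RS)_a)$ and $\tilde g((RS)_b)$ are uncorrelated. So $RS$ has pairwise independent coordinates. With at most one normal source, this implies $R\in\Pi$ (Comon, 1994, Theorem 11). Replacing $S$ by $RS$, we may assume $R=\mathrm{Id}$.

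Write $R_m=\mathrm{Id}+\epsilon_mH_m$ with $\|H_m\|=1$. Along a subsequence, $H_m$ tends to a nonzero antisymmetric matrix $H$. Choose $a,b$ with $H_{ab}\ne0$ and $S_a$ not normal. For $g\in V^0$ and $m$ large,
$$E\big[g((R_mS)_a)\,(R_mS)_b\big]=0.$$
Indeed $x\in V_{j_m}$, and the terms of its expansion have absolute sum $O(1+|x|)$. Subtract $E[g(S_a)S_b]=0$, divide by $\epsilon_m$, and use dominated convergence:
$$H_{ab}\big(Eg'(S_a)-ES_ag(S_a)\big)=0.$$
This extends to all $g\in C_c^\infty$. The law $\nu$ of $S_a$ then solves $\nu'+x\nu=0$, so it is normal, a contradiction. ∎

## 4. Sensitivity of the contrast, risk bounds

The proof of Proposition 3.1 can be made quantitative without any loss in the dimension. By (1), the next result also gives a lower bound on $C_j$.

**Proposition 4.1 (sensitivity to mixing)**

*Let $X=\mu+RS$ with $R\in O(d)$, and let every coordinate of $X$ have width at most $L$. If $\kappa2^j\ge8L$, then*
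$$\mathrm{dist}(R,\Pi)^2\le e^{CL^2}D_j(X),$$
*where $C$ depends only on $N$.*

**Proof.** Unit variance forces $L\ge2$. Put $s=8L$ and $\delta_a^2=\sum_{b\ne a}C_j(X_a,X_b)$. The letter $B$ stands for varying quantities of the form $e^{CL^2}$.

Fix $a$, let $r$ be row $a$ of $R$, and take $Y=X_a$. Consider the functions $g_t/Eg_t(Y)$ for $|t|\le s$, and $(x-\mu_b)^q$ for $q=1,2$. On the range of the corresponding coordinate, each is a sum of at most $L/h+2N$ functions $\varphi_{jk}$, with coefficients bounded by $Bh^{1/2}$. The Cauchy–Schwarz inequality gives
$$\big|E_t(X_b-\mu_b)^q-E(X_b-\mu_b)^q\big|^2\le B\,C_j(X_a,X_b),\qquad b\ne a.\tag{3}$$
Hence $E_sS-E_{-s}S=\lambda r+e$, with $\lambda\le L$, $e\perp r$ and $|e|^2\le B\delta_a^2$. Let $J_a=\{i:|e_i|<L|r_i|\}$. By Lemma 3.2(a) and the definition of $J_a$,
$$\int_{-s/2}^{s/2}K_i''(tr_i)\,dt\le\frac s4\quad(i\in J_a),\qquad\qquad\sum_{i\notin J_a}r_i^2\le B\delta_a^2.\tag{4}$$

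*(i) If $i\in J_a$, then $|r_i|>2/s$.* Suppose that $u=s|r_i|/2\le1$. With $S_i'$ an independent copy of $S_i$,
$$K_i(u)+K_i(-u)=\log E\cosh\big(u(S_i-S_i')\big)\ge\log(1+u^2)\ge u^2\log2.$$
By convexity, $K_i'(u)-K_i'(-u)\ge u\log2$. The integral in (4) is then at least $(s/2)\log2>s/4$, a contradiction.

*(ii) If $\delta_a\le1$ and $b\ne a$, then $\beta:=\sum_{i\in J_a}R_{bi}^2\le B\delta_a$.* Put
$$Y^0=\mu_a+\sum_{i\in J_a}r_iS_i,\qquad U=\sum_{i\in J_a}R_{bi}S_i.$$
As $Y^0$ is a conditional expectation of $Y$, we have $|Y^0-\mu_a|\le L$. By (4), $E|Y-Y^0|\le B\delta_a$. Lemma 3.1 then shows that the normalized weights built on $Y$ and on $Y^0$ differ by at most $B\delta_a$ in $L^1$.

Write $\mathrm{Var}^0_t$ for the variance under the weight $g_t(Y^0)$. Since $|X_b-\mu_b|\le L$, (3) gives $\mathrm{Var}^0_tX_b\ge1-B\delta_a$. Under this weight, $X_b-U$ is independent of $U$ and has variance $1-\beta$. By Lemma 3.2(b) applied to $Y^0$,
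$$\beta-B\delta_a\le\mathrm{Var}_t^0U\le2\sum_{i\in J_a}R_{bi}^2K_i''(tr_i).$$
Averaging over $|t|\le s/2$ and using (4), we obtain $\beta-B\delta_a\le\beta/2$. This proves (ii).

Now fix $\eta=e^{-C'L^2}\le1$ such that the bound in (ii) is less than $4/s^2$ whenever $\delta_a\le\eta$. Mark the entry $(a,i)$ of $R$ when $\delta_a\le\eta$ and $i\in J_a$. By (i) and (ii), each column has at most one marked entry.

The squares of the unmarked entries of row $a$ sum to at most $B\delta_a^2$. This follows from (4) if $\delta_a\le\eta$, and from $1\le\delta_a^2/\eta^2$ otherwise. Therefore
$$\sum_i\big(1-\max_aR_{ai}^2\big)\le B\,D_j(X).$$
The columns whose maximum exceeds $1/2$ attain it in distinct rows. Choose $Q\in\Pi$ matching the positions and signs of these maxima. For every $i$, column $i$ of $R-Q$ has squared norm at most $8(1-\max_aR_{ai}^2)$. Summing over $i$ ends the proof. ∎

There is thus no bias to balance against the variance. Let $\mathcal M$ be the set of models $Z=\mu+AS$ with $A$ invertible and $|S_i|\le M$ for all $i$. Given $n$ independent observations, let $\bar Z$ and $\hat\Sigma$ be their empirical mean and covariance.

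Let $j$ be the least integer with $\kappa2^j\ge16M\sqrt d$. Let $\hat W$ minimize $D_j$, evaluated at the empirical law of $W(Z-\bar Z)$, under the constraint $W\hat\Sigma W^{\mathsf T}=\mathrm{Id}$. If $\hat\Sigma$ is singular, $\hat W$ is arbitrary. The loss is $\ell(W,A)=\min(1,\mathrm{dist}(WA,\Pi))$.

**Proposition 4.2 (risk at a fixed resolution)**

*For all $M\ge1$, $d\ge2$ and $n\ge1$,*
$$\sup_{\mathcal M}E\,\ell(\hat W,A)\le e^{CdM^2}n^{-1/2}.$$
*If $M$ exceeds an absolute constant, every estimator $\tilde W$ satisfies*
$$\sup_{\mathcal M}E\,\ell(\tilde W,A)\ge c\min\big(1,\,e^{cM^2}n^{-1/2}\big).$$

**Proof.** By equivariance we may take $A=\mathrm{Id}$ and $\mu=0$ in the upper bound. Let $P$ stand for varying polynomials in $d$ and $M$. The variable $\epsilon=|\bar Z|+\|\hat\Sigma-\mathrm{Id}\|$ has mean at most $P/\sqrt n$. The event $\epsilon>1/2$ therefore contributes at most $P/\sqrt n$ to the risk, and we work on its complement.

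The feasible matrices are $R\hat\Sigma^{-1/2}$ with $R\in O(d)$; write $\hat W=\hat R\hat\Sigma^{-1/2}$. Let $\delta(R)$ be the vector of covariances whose squared norm is $D_j(RS)$. Let $\hat\delta(R)$ be its empirical analogue for $R\hat\Sigma^{-1/2}(Z-\bar Z)$, and put $\Delta=\sup_R|\hat\delta(R)-\delta(R)|$.

At most $P$ coordinates of these vectors can be nonzero. As $\varphi$ is Lipschitz, removing the centering and the whitening changes each coordinate by at most $P\epsilon$. What remains is controlled by the empirical processes of the functions $\varphi_{jk}(u\cdot x)$ and $\varphi_{jk}(u\cdot x)\varphi_{jl}(v\cdot x)$. These functions are bounded by $P$ and are $P$-Lipschitz in the unit vectors $u,v$. The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $E[\Delta;\epsilon\le1/2]\le P/\sqrt n$.

Since $\delta(\mathrm{Id})=0$, minimality gives
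$$|\delta(\hat R)|\le|\hat\delta(\mathrm{Id})|+\Delta\le2\Delta.$$
Proposition 4.1 with $L=2M\sqrt d$, together with $\|\hat W-\hat R\|\le C\epsilon$, proves the upper bound.

For the lower bound, let $\chi$ be an even smooth cutoff, equal to $1$ on $[-M/4,M/4]$ and supported in $[-M/2,M/2]$, with $0\le\chi\le1$ and $|\chi'|\le1$. Let $f$ be the density proportional to $\chi^2e^{-x^2/2}$. For large $M$ its variance is at least $1/4$, so after standardization it is supported in $[-M,M]$. Give this law to $S_1$ and $S_2$, let the other sources be random signs, and compare $A=\mathrm{Id}$ with $A=R_\theta\oplus\mathrm{Id}$.

The operator $\Omega$ annihilates the normal factor, so $\|\Omega(\sqrt f\otimes\sqrt f)\|_2\le e^{-c_1M^2}$ for large $M$. The Hellinger distance between the two samples is thus at most $\sqrt n\,\theta e^{-c_1M^2}$. With $\theta=\min(\pi/8,\,e^{c_1M^2}/(2\sqrt n))$, their total variation distance is at most $1/2$. For every $W$, the two losses add up to at least $\min(1,\mathrm{dist}(R_\theta\oplus\mathrm{Id},\Pi))\ge c\theta$. The two-point bound follows. ∎

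## 5. False zeros

In this section and in the Appendix, $N\ge2$ unless the Haar wavelet is named, and $I=(-M,M)$. We need three definitions.

- The interval $I$ is *rigid at level $j$* if there is an open interval $I_j\supset\bar I$ such that every $g\in V_j$ vanishing on $I$ vanishes on $I_j$. This holds at every continuity point of the monotone integer-valued function $M\mapsto\dim V_j|_I$, hence for all but countably many $M$.

- A density is *admissible* if it is $C^\infty$ on $\mathbb R$, positive exactly on $I$, and has the moments of the standard normal law up to order $2N+2$.

- Let $\mathcal W_j$ be the span of the distributions $x^qg^{(p)}$, with $g\in V_j$ and $0\le p,q\le2N$. An admissible density $f$ is *$j$-normal* if
$$\langle G'-xG,f\rangle=0\qquad\text{for all }G\in\mathcal W_j.\tag{5}$$

For a probability density, (5) with $G=1,x,\dots,x^{2N+1}$ already implies the moment conditions. The existence of $j$-normal densities is proved in the Appendix.

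Let $I$ be rigid at level $j$. We only use angles $\theta\in[0,\pi/4)$ so small that $R_\theta(\bar I^2)\subset I_j^2$. For $u_1,u_2$ supported in $\bar I$, define
$$\Gamma_{j,\theta}(u_1,u_2):\ F\longmapsto\iint F(R_\theta(x,y))\,u_1(x)u_2(y)\,dx\,dy.$$
This is a linear form on the finite-dimensional space of restrictions of $V_j\otimes V_j$ to $I_j^2$. Let $\mathcal E_j$ be the space of forms that vanish on $\mathcal P\otimes\mathcal P$.

Let the sources have densities $f_1,f_2$, let $\theta>0$, and suppose that
$$\Gamma_{j,\theta}(f_1,f_2)=\Gamma_{j,0}(f_1^*,f_2^*)\tag{6}$$
for some probability densities $f_1^*,f_2^*$. Then $R_\theta S$ has the same level-$j$ coefficients as an independent pair, so $R_\theta$ is a false zero. A pair of $j$-normal densities solves (6) to high order.

**Lemma 5.1 (flatness)**

*If $f_1,f_2$ are $j$-normal, then $\rho(\theta)=\Gamma_{j,\theta}(f_1,f_2)-\Gamma_{j,0}(f_1,f_2)$ belongs to $\mathcal E_j$ and is $O(\theta^{2N+2})$.*

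**Proof.** For $F\in\mathcal P\otimes\mathcal P$ both integrals take their normal value, which is invariant under rotation. So $\rho(\theta)\in\mathcal E_j$.

The function $\rho$ is smooth, and $\rho^{(m)}(0)(F)=\pm\iint F\,\Omega^m(f_1\otimes f_2)$ for $m\ge1$. With $u_i(x)=f_i'(x)+xf_i(x)$,
$$\Omega(f_1\otimes f_2)=xf_1(x)\,u_2(y)-u_1(x)\,yf_2(y).$$
For $1\le m\le2N+1$, the function $\Omega^m(f_1\otimes f_2)$ is thus a sum of tensor products. Each has a factor $x^qu_1^{(p)}(x)$ or $y^qu_2^{(p)}(y)$ with $p,q\le2N$. Such a factor annihilates $V_j$ by (5), because $(x^qg)^{(p)}\in\mathcal W_j$ for $g\in V_j$. ∎

We now remove the remainder. For D4 we must also preserve the zeros created at earlier levels, which requires a little more notation.

Let $\mathcal T$ be the space of functions in $C_c^\infty(I)$ whose moments of orders $0$ to $2N+2$ vanish. If $u_1$ or $u_2$ is in $\mathcal T$, then $\Gamma_{j,\theta}(u_1,u_2)\in\mathcal E_j$.

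For a finite list $\Theta$ of pairs $(j',\theta')$ with $\theta'>0$, let $\Gamma_\Theta$ be the list of the $\Gamma_{j',\theta'}$, and let $\mathcal E_\Theta$ be the product of the $\mathcal E_{j'}$. Call $(f_1,f_2)$ *$\Theta$-regular* if the map
$$(v_1,v_2)\longmapsto\Gamma_\Theta(v_1,f_2)+\Gamma_\Theta(f_1,v_2)$$
sends $\mathcal T^2$ onto $\mathcal E_\Theta$. The condition is void when $\Theta$ is empty.

**Lemma 5.2 (exact correction)**

*Let $I$ be rigid at level $j$ and at the levels of $\Theta$, where $\Theta$ is empty unless $N=2$. Let $f_1,f_2$ be $j$-normal and form a $\Theta$-regular pair. Then there are $\theta>0$ and admissible densities $\tilde f_1,\tilde f_2$ such that*
$$\Gamma_\Theta(\tilde f_1,\tilde f_2)=\Gamma_\Theta(f_1,f_2),\qquad\Gamma_{j,\theta}(\tilde f_1,\tilde f_2)=\Gamma_{j,0}(f_1,f_2).$$
*The pair $(\tilde f_1,\tilde f_2)$ is regular for the list $\Theta$ extended by $(j,\theta)$.*

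**Proof.** Let $\theta_n=\arctan2^{-n}$, and let $\Theta_n$ be $\Theta$ extended by $(j,\theta_n)$. Put $\mathcal E=\mathcal E_\Theta\times\mathcal E_j$.

Call a vector of $\mathcal E$ *reachable* if it is a limit of $\Gamma_{\Theta_n}(v_1^n,f_2)+\Gamma_{\Theta_n}(f_1,v_2^n)$, where the $v_i^n\in\mathcal T$ are supported in a fixed compact subset of $I$ and $\|v_i^n\|_\infty=O(2^{nN})$. Reachable vectors form a subspace. We first show that it is all of $\mathcal E$. By regularity, constant sequences reach vectors with any prescribed first component. It is thus enough to reach $\{0\}\times\mathcal E_j$.

Fix $\chi\in C_c^\infty(I)$ and an integer $r\ge0$. Put $\xi=2\pi2^{n-r}/\cos\theta_n$, $v_2^n=0$, and
$$v_1^n=2^{(n-r)N}\Big(\frac i\xi\frac d{dx}\Big)^{2N+3}\big(\chi e^{-i\xi x}\big)=2^{(n-r)N}\chi_n\,e^{-i\xi x}.$$
Here $\chi_n\to\chi$ in $C_c^\infty(I)$. The real and imaginary parts of $v_1^n$ belong to $\mathcal T$.

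In the variables $(X_1,X_2)=R_{\theta_n}(x,y)$ we have $\xi x=2\pi2^{n-r}X_1+2\pi2^{-r}X_2$. Thus $\Gamma_{j,\theta_n}(v_1^n,f_2)(F)$ is the pairing of the distribution $2^{(n-r)N}e^{-2\pi i2^{n-r}X_1}F$ with the test function $\chi_n(x)f_2(y)e^{-2\pi i2^{-r}X_2}$. The test functions converge in $C_c^\infty(\mathbb R^2)$, and the distributions converge by Lemma 6.4. Hence
$$\Gamma_{j,\theta_n}(v_1^n,f_2)(F)\longrightarrow c_N\big\langle\partial_1^NF,\ \chi(X_1)f_2(X_2)e^{-2\pi i2^{-r}X_2}\big\rangle,\qquad c_N\ne0.\tag{7}$$

The components indexed by $\Theta$ tend to zero. Indeed, they occur only for $N=2$. In that case $|m_0(\omega)|\le\sqrt3\cos^2(\omega/2)$, which gives
$$|\hat\varphi(\omega)|\le C(1+|\omega|)^{-\beta},\qquad\beta=2-\log_2\sqrt3>1$$
(Daubechies, 1992, section 7.1). Take $(j',\theta')\in\Theta$ and $F=\varphi_{j'k}\otimes\varphi_{j'l}$. The component is $2^{2(n-r)}\widehat{Fw_n}(\xi\cos\theta',\xi\sin\theta')$, where $w_n$ stays in a bounded subset of $C_c^\infty(\mathbb R^2)$. Convolution with $\hat w_n$ preserves the decay of $\hat F$, so the component is $O(2^{2n-2\beta n})$.

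Suppose that $F$ annihilates all the forms (7). For each $\chi$, the partial pairing $g=\langle\partial_1^NF,\chi\rangle$ belongs to $V_j$. The Fourier transform of $gf_2$ is entire and vanishes at every $2\pi2^{-r}$. Hence $g=0$ on $I$, and $\partial_1^NF=0$ on $I^2$.

If $F$ also annihilates the forms obtained by exchanging the two sources, then $\partial_2^NF=0$ on $I^2$. So $F$ agrees with an element of $\mathcal P\otimes\mathcal P$ on $I^2$, and by rigidity on $I_j^2$. The real and imaginary parts of all these forms therefore span $\mathcal E_j$, as required.

Choose sequences that reach a basis of $\mathcal E$. Let $(v_1,v_2)$ be their linear combination with coefficient vector $z$, and put $\tilde f_i=f_i+v_i$. The equations to solve become
$$\rho_n+T_nz+Q_n(z)=0.$$
Here $\rho_n=(0,\rho(\theta_n))=O(2^{-n(2N+2)})$ by Lemma 5.1, and $T_n$ tends to an invertible matrix. The map $Q_n(z)=\Gamma_{\Theta_n}(v_1,v_2)$ is quadratic, with norm $O(2^{2nN})$.

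On the ball $|z|\le2^{-n(2N+1)}$, the map $z\mapsto-T_n^{-1}(\rho_n+Q_n(z))$ is $O(2^{-n(2N+2)})$. For large $n$ it sends the ball into itself, so it has a fixed point by Brouwer's theorem. At that point $\|v_i\|_\infty=O(2^{-n(N+1)})$. As the $v_i$ are supported in a fixed compact subset of $I$, the $\tilde f_i$ are admissible for large $n$. Finally, the derivative of the system at the solution is $T_n+O(2^{-n})$. It is invertible, which gives regularity. ∎

**Proposition 5.1 (false zeros below the threshold)**

*For $N\ge2$ there is a constant $\Lambda$, depending only on $N$, with the following property. For every $j\ge0$, there are two sources with $C^\infty$ densities, bounded by $\Lambda2^j$, that have a false zero at level $j$.*

**Proof.** Lemma 6.2 provides a rigid interval with $M\le\Lambda2^j$ and a $j$-normal density $f$ on it. Apply Lemma 5.2 to $(f,f)$ with $\Theta$ empty, and use (6). ∎

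**Proposition 5.2 (Haar and D4)**

*For $N=1$ and for $N=2$, there are two sources bounded by $3$ that have a false zero at every level.*

**Proof.** For Haar, let each source take the values $\sqrt2$ and $-1/\sqrt2$ with probabilities $1/3$ and $2/3$. Neither value is dyadic. At any level, a small rotation leaves the four atoms of $S$ in their cells, so it does not change the contrast.

For D4, choose $M\in(2.4,3)$ such that $I$ is rigid at every level. Start from an admissible pair, given by Lemma 6.3(b), and from the empty list. We treat the levels $j=0,1,2,\dots$ in turn.

At stage $j$ we have an admissible $\Theta$-regular pair $(f_1,f_2)$. Finitely many pairs $(w_1,w_2)\in\mathcal T^2$ witness its regularity. By Lemma 6.3(c), we can replace $f_1$ by a $j$-normal density without changing $\Gamma_\Theta(f_1,f_2)$ or any $\Gamma_\Theta(f_1,w_2)$. We then replace $f_2$ in the same way, without changing $\Gamma_\Theta(f_1,f_2)$ or any $\Gamma_\Theta(w_1,f_2)$. The pair is still $\Theta$-regular.

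Lemma 5.2 now adds an identity (6) at level $j$ and preserves the earlier ones, with their angles and right-hand sides. It also restores the induction hypothesis.

Take a weak limit point of the successive pairs, which are all supported in $\bar I$. Since $\varphi$ is continuous, the limit laws satisfy all the identities (6). They are centered and have unit variance. ∎

We can now locate the critical resolution. Let $j_*(L,d)$ be the least level at which no source vector in $\mathbb R^d$ has a false zero $R$ such that all coordinates of $RS$ have width at most $L$.

**Corollary 5.1 (critical resolution)**

*If $N\ge3$, then for all $L\ge2$ and $d\ge2$,*
$$|\,j_*(L,d)-\log_2L\,|\le C,$$
*where $C$ depends only on $N$. If $N\le2$, then $j_*(L,d)=\infty$ for all $L\ge9$ and $d\ge2$.*

**Proof.** A false zero in dimension $2$ gives one in dimension $d$ by adding unmixed random signs. Rotating two sources bounded by $M$ gives widths at most $3M$. Proposition 5.2 then settles the case $N\le2$.

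For $N\ge3$, Proposition 5.1 gives $3\Lambda2^{j_*}>L$. Proposition 3.1 gives $j_*\le j$ as soon as $\kappa2^j>2L$. ∎

*Remark.* The first part of the proof of Proposition 3.2 also applies to D4. For fixed bounded sources, the false zeros of D4 therefore approach $\Pi$ as $j\to\infty$. So Proposition 5.2 rules out exactness at every finite level, but it does not rule out consistency with growing $j$. For $N\geq3$, we do not know whether false zeros at a fixed distance from $\Pi$ exist for bounded sources at arbitrarily fine levels.

## 6. Appendix

The first lemma is the usual separation argument for truncated moment problems (Karlin and Studden, 1966), stated for distributions.

**Lemma 6.1 (annihilating densities)**

*Let $\mathcal U$ be a space of distributions on $\mathbb R$ whose restrictions to $I$ form a finite-dimensional space. Suppose that every element which is nonnegative on $I$ vanishes on $I$. Then $\mathcal U$ is annihilated by a $C^\infty$ probability density that is positive exactly on $I$.*

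**Proof.** The nonnegative functions of $C_c^\infty(I)$ define a convex cone in the dual of $\mathcal U|_I$. By hypothesis this cone lies in no closed half-space through the origin, so it is the whole dual.

Take a smooth $f_0$ that is positive on $I$ and zero elsewhere. It is a limit in $C_c^\infty(\mathbb R)$ of functions supported in $I$, so it defines a linear form on $\mathcal U|_I$. Add a nonnegative element of $C_c^\infty(I)$ that represents the opposite form, and normalize. ∎

**Lemma 6.2 ($j$-normal densities on long intervals)**

*There is $\Lambda$, depending only on $N$, such that for every $j\ge0$ some interval with $M\le\Lambda2^j$ is rigid at level $j$ and carries a $j$-normal density.*

**Proof.** Fix $\tau\in(0,1)$ at which the dimensions of $V_0|_{(0,\tau)}$ and $V_0|_{(-\tau,0)}$ are both continuous. Then $M=h(k+\tau)$ gives a rigid interval for every integer $k\ge0$.

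There is $\lambda>0$ such that no nonzero $G\in\mathcal W_0|_{(0,\tau)}$ satisfies $G\ge0$ and $G'\ge\lambda G$. Otherwise, take such elements $G_m$ with $\lambda_m\to\infty$, and normalize them in this finite-dimensional space. A subsequence has a nonzero limit $G\ge0$, and $G\le\lim G_m'/\lambda_m=0$, which is absurd. Increasing $\lambda$, we also exclude $G\ge0$ and $-G'\ge\lambda G$ for nonzero $G\in\mathcal W_0|_{(-\tau,0)}$.

Take $k=\lceil\lambda4^j\rceil$, so that $M\le(\lambda+2)2^j$. Let $G\in\mathcal W_j$ satisfy $G'-xG\ge0$ on $I$. Then $H=e^{-x^2/2}G$ is a nondecreasing function on $I$.

Suppose that $H\ge0$ on $(0,M)$. The function $\tilde G(u)=G(h(k+u))$ belongs to $\mathcal W_0$. On $(0,\tau)$ it satisfies $\tilde G\ge0$ and $\tilde G'\ge h^2k\tilde G\ge\lambda\tilde G$, so it vanishes there. By monotonicity, $H=0$ on $(0,M)$. Symmetrically, if $H\le0$ on $(-M,0)$, then $H=0$ on $(-M,0)$.

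One of these two hypotheses holds, and its conclusion implies the other. So $G=0$ on $I$. Apply Lemma 6.1 to $\mathcal U=\{G'-xG:G\in\mathcal W_j\}$. ∎

For D4, roughness allows the interval to stay fixed. We use the self-affine structure of this wavelet, as in Daubechies and Lagarias (1992).

**Lemma 6.3 ($j$-normal densities for D4)**

*Let $N=2$ and $M>2.4$.*

*(a) If $G\in\mathcal W_j$ and $G'-xG$ is bounded below on $I$, then $G$ is a polynomial of degree at most $5$ on $I$.*

*(b) The interval $I$ carries an admissible density.*

*(c) Given an admissible $f$, a level $j$ and finitely many continuous functions on $\mathbb R$, some $j$-normal density has the same integrals as $f$ against these functions.*

**Proof.** Write $\equiv$ for equality on $[0,1]$ modulo affine functions. Reproduction of $1$ and $x$ gives $\varphi(u+1)\equiv-2\varphi(u)$ and $\varphi(u+2)\equiv\varphi(u)$. The first two coefficients of the refinement equation are $(1+\sqrt3)/4$ and $(3+\sqrt3)/4$. Hence, on $[0,1]$,
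$$\varphi(u/2)=\tfrac{1+\sqrt3}4\,\varphi(u),\qquad\varphi\big(\tfrac{1+u}2\big)\equiv\tfrac{1-\sqrt3}4\,\varphi(u).$$
We have $\varphi(0)=0$, $\varphi(1)>0$ and $(1+\sqrt3)/4>1/2$. So the slopes of the chords of $\varphi$ over $[0,2^{-m}]$ tend to $+\infty$.

By the two relations, every subinterval of $(0,1)$ contains both a positive and a negative rescaled copy of $\varphi|_{[0,1]}$, modulo affine functions. Consequently *the distribution $\varphi'$ is bounded neither above nor below on any subinterval of $(0,1)$.*

For (a), the hypothesis bounds $(e^{-x^2/2}G)'$ from below. So $G$ is a locally bounded function on $I$, and $G'$ is locally bounded below. Write $G=\sum_{p,q}x^qg_{pq}^{(p)}$ with $g_{pq}\in V_j$.

Consider a cell $x=h(k+u)$, $0<u<1$, that meets $I$. On it,
$$\sum_lc_l\,\varphi(x/h-l)\equiv(c_k-2c_{k-1}+c_{k-2})\,\varphi(u).$$
So $G=P+\sum_pQ_p\varphi^{(p)}(u)$ on the cell, for polynomials $P$ and $Q_p$. Up to nonzero factors, the coefficients of $Q_p$ in the variable $x$ are the second differences of the coefficient sequences of the $g_{pq}$.

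Suppose that some $Q_p$ is nonzero. Take the largest such $p$, and a subinterval of the cell, inside $I$, on which $Q_p$ stays away from zero. If $p\ge1$, then $\varphi$ solves there a linear differential equation of order $p$, with smooth coefficients and a locally bounded right-hand side. It is thus locally Lipschitz. If $p=0$, then $\varphi=(G-P)/Q_0$ has a derivative that is locally bounded on one side. Both cases are impossible.

All the second differences therefore vanish, on every cell that meets $I$. Each $g_{pq}$ is then affine on $I$, which proves (a).

For (b), apply Lemma 6.1 to $\{G'-xG:\deg G\le5\}$. An element $T$ of this space has degree at most $6$ and mean zero under the normal law. The four-point Gauss–Hermite formula is exact for $T$, has positive weights, and its nodes $\pm\sqrt{3\pm\sqrt6}$ lie in $I$. If $T\ge0$ on $I$, then $T$ has four double zeros, so $T=0$.

For (c), subtract from each given function its integral against $f$, and let $\mathcal U_0$ be the span of the results. Apply Lemma 6.1 to
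$$\mathcal U=\{G'-xG+u:\ G\in\mathcal W_j,\ u\in\mathcal U_0\}.$$
If $T=G'-xG+u$ is nonnegative on $I$, then by (a) $G$ is a polynomial of degree at most $5$ on $I$. Since $f$ has the normal moments up to order $6$, we get $\int_ITf=0$. As $f>0$ on $I$, $T$ vanishes there. ∎

The last lemma is a form of the conditions of Strang and Fix (1973). At dyadic frequencies, the spectrum of an element of $V_j$ carries a copy of its $N$-th derivative.

**Lemma 6.4 (aliasing of the $N$-th derivative)**

*There is $c_N\ne0$ such that, for every $j$ and every $g\in V_j$, in the sense of distributions,*
$$2^{nN}e^{-2\pi i2^nx}g(x)\longrightarrow c_N\,g^{(N)}(x)\qquad(n\to\infty).$$

**Proof.** By dilation and integer translation, it is enough to treat $g=\varphi$. The Fourier transform of the left-hand side is then
$$2^{nN}\hat\varphi(2\pi2^n+t)=2^{nN}\,\hat\varphi(2\pi+2^{-n}t)\prod_{r=1}^nm_0(2^{-r}t).$$
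Now $\hat\varphi(2\pi+t)=m_0(\pi+t/2)\,\hat\varphi(\pi+t/2)$, and $\hat\varphi(\pi)\ne0$. This function is therefore bounded by $C|t|^N$, and equivalent at zero to $\gamma t^N$ with $\gamma\ne0$.

Since $|m_0|\le1$, the transform is dominated by $C|t|^N$. It converges pointwise to $\gamma t^N\hat\varphi(t)$, hence also in the sense of tempered distributions. ∎
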